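# Isolating Defective Items with Multilevel Tests: Sharp Asymptotics of the Random-Access Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multilevel test reports the number of defective items in a pool, saturated at $L$. We ask how many adaptive tests are needed to make every defective item appear alone in some pool, when the items form a Poisson process with mean $K$ and only test outcomes are observed. This is Pippenger's 1981 capacity problem for random access with multiplicity feedback. We prove that the optimal expected number of tests is $K+(2\eta+o(1))K/\ln\min\{K,L\}$ as $\min\{K,L\}\to\infty$. The capacity is therefore $1-(2\eta+o(1))/\ln L$. Here $\eta$ is the least entropy per item that exact counting queries must reveal in order to separate the items. We show that $1\le\eta<1.924$, but do not evaluate $\eta$. We also show that a counter that wraps around, with no more output symbols, asymptotically reduces the loss by a factor of at least two.**

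## I. Introduction

In the multilevel group testing model of Abdalla, Reisizadeh and Pedarsani [1], a pool with $i$ defective items returns $\min\{i,L\}$. Their decoder, like SAFFRON [2], starts from *singletons*, which are pools with exactly one defective item. Their numerical results show that fewer pools are needed as $L$ grows. This suggests a question about all possible algorithms: given $L$ levels and full adaptivity, how cheaply can every defective item be made a singleton?

This is also a classical question in communications [3]. The defective items are users with a packet, a test is a time slot, and a singleton is a successful transmission. The receiver announces the multiplicity of each collision up to $L$. The best ratio of items to tests is the capacity $C(L)$ of the channel. Pippenger [4] proved that $C(L)<1$ for every finite $L$ and that $C(\infty)=1$. We determine how the capacity approaches 1.

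### A. Our Contributions

For Poisson-distributed items, we prove that

$$\lim_{L\to\infty}\,(1-C(L))\ln L=2\eta,\qquad 2\le 2\eta<3.848,$$

where $\eta$ is defined by an entropy minimization in which neither $L$ nor the number of tests appears. The result is uniform in the number of items, so it also gives the second-order term $2\eta K/\ln K$ for unsaturated tests.

The algorithm runs many small entropy-efficient protocols in parallel and answers their queries jointly, at $\frac12\ln L$ nats per test to first order. The converse applies to every adaptive protocol. It shows that a non-singleton test carries no more than this on average, although it has $L$ possible outcomes.

### B. Related Work

Splitting protocols originate in [5], [6]. For $L=2$, protocols with throughput above $0.487$ are described in [7], and an upper bound of about $0.568$ is proved in [8]. Splitting with energy detectors is studied in [9].

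Pippenger's converse counts the entropy of a separating partition; see also Hajek [10]. For large $L$, that argument gives $1-C(L)\ge(1-o(1))/\ln L$. Ruszinkó and Vanroose [11] proved $C(\infty)=1$ constructively by using coin weighing in the style of Erdős and Rényi [12]. The idea of resolving many conflicts through joint weighings is theirs. We are not aware of earlier bounds on $1-C(L)$ that agree to first order.

Two further ideas are borrowed. Characterizing an amortized cost by an information cost follows Braverman and Rao [13]. Lemma 3 is a Poisson form of the dependence-balance argument of Hekstra and Willems [14], which was applied to the Gaussian channel with many users in [15]. Saturated tests for identifying items, as opposed to isolating them, are studied in [1], [16], [17].

### C. Notation

Logarithms are natural, $H$ is Shannon entropy, and $\gamma$ is Euler's constant. The Lebesgue measure of a set $B$ is $|B|$. Bold letters denote vectors and matrices. For $u,v\ge0$, let

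$$\varphi(u,v)=u\ln(u/v)-u+v,$$

with the usual conventions at zero. Applying $\ln z\le z-1$ at $z=\sqrt{v/u}$ gives

$$\varphi(u,v)\ge(\sqrt u-\sqrt v)^2. \tag{1}$$

## II. Problem Statement

The defective items, henceforth *items*, are the points of a unit-rate Poisson process on $[0,K]$. This is the usual model of a very large population with $K$ defective members on average. Let $N(B)$ be the number of items initially in a Borel set $B$.

Fix $2\le L\le\infty$. An *$L$-level protocol* tests Borel sets one at a time, choosing each from the earlier outcomes alone. A set with $i$ remaining items returns $\min\{i,L\}$. If the outcome is 1, that item is *delivered* and removed. Almost surely, the protocol must stop after finitely many tests with every item delivered. We consider deterministic protocols, since a random seed can be fixed without increasing the expected number of tests.

Let $T(K,L)$ be the infimum of the expected number of tests, and define

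$$C(L)=\sup_{K>0}\frac{K}{T(K,L)}.$$

Our answer is expressed through a second model, in which only information is charged.

**Definition 1.** A *counting protocol* on $[0,\lambda]$ adaptively queries exact values $N(B)$, and no item is removed. Almost surely, it stops and outputs disjoint *cells* that each contain exactly one item and together contain all items. Its *transcript* $Y$ is the sequence of answers. Define

$$\eta=\inf \frac{H(Y)}{\lambda}, \tag{2}$$

where the infimum is over all $\lambda>0$ and all counting protocols on $[0,\lambda]$.

## III. Review of Bisection and the Entropy Bound

*Bisection* [5], [6] tests an interval and, if it holds at least two items, recursively treats both halves. It can be run as a 2-level protocol or as a counting protocol.

**Lemma 1.** *On an interval of fixed length $\lambda$, the number $\tau$ of bisection tests has a finite second moment. Removing items cannot increase $\tau$.*

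*Proof:* We have $\tau=1+2\sum_{j\ge0}Z_j$, where $Z_j$ counts the dyadic intervals of depth $j$ with at least two items. This gives monotonicity. Each $Z_j$ is binomial with mean at most $\lambda^22^{-j}$. Hence $\|Z_j\|_2\le\sqrt{\mathbb EZ_j}+\mathbb EZ_j$ is summable in $j$. ■

In the next theorem, the lower bound is the partition-entropy argument of [4]. The upper bound is the standard calculation of the average depth of a binary trie.

**Theorem 1.** $1\le\eta\le1+\gamma+\frac12\ln2<1.924$.

*Proof:* A transcript $y$ with cells $C_1,\dots,C_k$ certifies that each cell has one item and that the rest of $[0,\lambda]$ is empty. Thus

$$\Pr(y)\le e^{-\lambda}\prod_{i=1}^k|C_i|. \tag{3}$$

Since $\ln|C_i|\le|C_i|-1$ and $\sum_i|C_i|\le\lambda$, we get $-\ln\Pr(y)\ge k$. Taking expectations gives $H(Y)\ge\lambda$.

For bisection, (3) is an equality. The cell of an item is the largest dyadic interval containing it and no other item. The Mecke formula [18] gives

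$$H(Y)/\lambda=1+\mathbb E\ln(1/c),$$

where $\Pr(c\ge\lambda2^{-j})=\exp(-\lambda2^{-j})$ for $j\ge0$. We may therefore take $c$ to be the largest number $\lambda2^{-j}$, $j\ge0$, that does not exceed a standard exponential variable $E$.

Average over $\lambda=2^{k+U}$, with $U$ uniform on $[0,1]$. As the integer $k$ tends to infinity, $\ln(1/c)$ decreases to

$$\ln(1/E)+(\ln2)\,\mathrm{frac}(\log_2E-U),$$

whose mean is $\gamma+\frac12\ln2$. Dominated convergence completes the proof. ■

## IV. Main Results

We first describe the algorithm and illustrate its joint decoding step. We then state the main theorem, analyze the algorithm, and prove the converse.

### A. Algorithm for Multilevel Isolation

Fix $\epsilon>0$. We need a counting protocol $\Pi$ on some $[0,\lambda]$ with three properties:

- Its entropy is at most $(\eta+\epsilon)\lambda$.
- Its expected number of queries is finite.
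- Its first query is the total count.

To obtain $\Pi$, take a protocol with entropy at most $(\eta+\epsilon/2)\lambda$. On the event $F_r$ that it has not stopped after $r$ queries, switch to bisection from scratch. If $Z$ is the bisection transcript, the entropy increases by at most

$$\Pr(F_r)H(Z\mid F_r)\le\mathbb E\big[\mathbf 1_{F_r}\ln(1/\Pr(Z))\big].$$

This tends to zero as $r\to\infty$, because $H(Z)<\infty$. The expected number of queries is finite by Lemma 1. Asking the total count first adds no entropy, since the transcript already determines it.

From now on, $\epsilon$, $\lambda$ and $\Pi$ are fixed. For a large integer $b$, set

$$a=\lceil\ln b\rceil,\qquad R=\lceil\ln^3b\rceil,\qquad \xi=(\ln b)^{-5},\qquad d=b(\ln b)^{-8}.$$

The following lemma answers up to $b$ independent queries at once.

**Lemma 2.** *Let $\mathbf x$ have at most $b$ independent nonnegative integer entries with laws $P_i$, and let*

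$$h=\sum_i\sum_{s=0}^aP_i(s)\ln\frac1{P_i(s)}.$$

*For sufficiently large $b$, there is a binary matrix $\mathbf A$ with*

$$m=\left\lceil\frac{2(h+2\xi b)}{\ln d}\right\rceil \tag{4}$$

*rows, and a decoder that observes $\mathbf{Ax}$, such that*

$$\Pr\big(\max_i x_i\le a\text{ and the decoder does not return }\mathbf x\big)\le b^{-1/2}.$$

*The decoder either declares failure or returns a vector of positive probability with entries at most $a$.*

*Proof:* Let $\mathcal T$ consist of the vectors with entries at most $a$ and probability at least $e^{-h-\xi b}$. Then $|\mathcal T|\le e^{h+\xi b}$. The decoder returns the member of $\mathcal T$ that matches the observation if there is exactly one, and otherwise declares failure.

The variables $-\mathbf 1\{x_i\le a\}\ln P_i(x_i)$ are independent, and their means sum to $h$. Each has second moment at most $a+1$, since $p\ln^2p\le1$ on $[0,1]$. By Chebyshev's inequality,

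$$\Pr(\max_i x_i\le a,\ \mathbf x\notin\mathcal T)\le\frac{a+1}{\xi^2b}.$$

Choose the entries of $\mathbf A$ as independent fair bits, and fix $\mathbf x\in\mathcal T$. Suppose $\mathbf x'$ differs from $\mathbf x$ in $D\ge1$ positions. By the Erdős–Littlewood–Offord inequality [19], a given row has the same inner product with both vectors with probability at most

$$2^{-D}\binom D{\lfloor D/2\rfloor}\le\min\{1/2,D^{-1/2}\}.$$

The probability that some $\mathbf x'\in\mathcal T$ with $D>d$ matches all rows is at most $|\mathcal T|d^{-m/2}\le e^{-\xi b}$.

At most $(b(a+1))^d\le\exp(2b/\ln^7b)$ candidates have $1\le D\le d$. Each matches with probability at most $2^{-m}$, and $m\ge4b/\ln^6b$.

The three error terms sum to at most $b^{-1/2}$ for large $b$. Some fixed matrix does at least as well as the average. ■

The algorithm works on a *window* of $b$ consecutive *blocks* of length $\lambda$. The first $\lceil\sqrt b\rceil$ blocks form a *pad*, whose purpose is to prevent premature deliveries. Each other block runs its own copy of $\Pi$.

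1. **Measure the pad.** Test the pad to learn its count.
2. **Answer the queries.** Perform $R$ rounds. In each round, every copy of $\Pi$ names its next set, and finished copies name the empty set. Apply Lemma 2 to the conditional laws of the answers, given the histories decoded so far. For each row of $\mathbf A$, test the union of the pad and the sets selected by that row. Subtract the pad count and decode.
3. **Deliver.** Test every cell output by a finished copy. Run bisection on each pad block and each unfinished block.
4. **Verify.** Test the entire window. If it is nonempty, run bisection on every block.

If the pad has fewer than two items, a test in Steps 1–2 saturates, or the decoder declares failure, go directly to Step 4. That step ensures delivery of all items even after an undetected error.

**Example 1.** Take four intervals that are each known to contain two items, and let $x_i$ be the count in the left half of interval $i$. Suppose that three joint tests, after subtraction of the pad, give

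$$x_1+x_2+x_4=3,\qquad x_1+x_3+x_4=2,\qquad x_2+x_3+x_4=2.$$

The sum of the outcomes is odd, so $x_4=1$. It follows that $(x_1,x_2,x_3)=(1,1,0)$. Three tests have answered four queries and certified six singleton cells. For large $b$, Lemma 2 answers $b$ such queries with $\mathcal O(b/\ln b)$ tests.

### B. Analysis

**Theorem 2.** *In the model of Section II, as $\Lambda=\min\{K,L\}\to\infty$,*

$$T(K,L)=K+(2\eta+o(1))\frac{K}{\ln\Lambda}. \tag{5}$$

*The error term is uniform in $K$ and $L$, including $L=\infty$. In particular,*

$$C(L)=1-\frac{2\eta+o(1)}{\ln L}\qquad(L\to\infty).$$

*Proof of the upper bound:* Take $b=\lfloor\Lambda/\ln^2\Lambda\rfloor$, so that $ab<L$ for large $\Lambda$.

Consider an ideal run in which every copy of $\Pi$ receives its true answers. Given the ideal histories, the blocks remain independent, so Lemma 2 applies in each round. Let $G$ be the event that:

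- every block has at most $a$ items;
- the pad has at least two items;
- in all $R$ ideal rounds, the decoder is correct when given the exact sums.

A block has more than $a$ items with probability at most $(e\lambda/a)^a$. The pad condition fails with probability $e^{-\Omega(\sqrt b)}$. Lemma 2 then gives $\Pr(G^c)\le b^{-1/3}$ for large $b$.

On $G$, no test in Steps 1–2 saturates or delivers an item, so the actual run equals the ideal run. By the chain rule, the expected sum of $h$ over the ideal rounds is at most $b(\eta+\epsilon)\lambda$. By (4), the contribution of Step 2 on $G$ to the expected cost is at most

$$\frac{2b(\eta+\epsilon)\lambda}{\ln d}+R\left(1+\frac{4\xi b}{\ln d}\right)
=(2\eta+2\epsilon+o(1))\frac{b\lambda}{\ln b}.$$

On $G$, each cell tested in Step 3 delivers an item, so these tests contribute at most $b\lambda$. Bisection of the pad contributes $\mathcal O(\sqrt b)$. By Markov's inequality, a copy of $\Pi$ is unfinished with probability $\mathcal O(1/R)$. By Lemma 1 and Cauchy–Schwarz, the unfinished blocks contribute $\mathcal O(b/\sqrt R)=o(b/\ln b)$. Steps 1 and 4 use one test each.

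Now consider $G^c$. We always have $h=\mathcal O(ab)$. Each copy outputs at most $a$ cells, because its decoded total count is at most $a$. The cost is therefore at most $\mathcal O(Rab)+2\sum_i\tau_i$, where $\tau_i$ is the bisection cost of block $i$. By Cauchy–Schwarz, the contribution of $G^c$ is

$$\mathcal O(Rab^{2/3}+b^{5/6})=o(b/\ln b).$$

A window thus costs at most $b\lambda\big(1+(2\eta+2\epsilon+o(1))/\ln b\big)$ tests on average. Divide $[0,K]$ into full windows and a remainder, and bisect the remainder block by block. The remainder costs $\mathcal O(b)=o(K/\ln\Lambda)$. Since $\ln b\sim\ln\Lambda$ and $\epsilon$ is arbitrary, the upper bound follows. ■

### C. Converse

For a count with mean $\mathcal O(L)$ to carry much more than $\frac12\ln L$ nats, it must fluctuate much more than a Poisson variable. Adaptivity can produce such fluctuations, because earlier answers correlate the items. The next lemma bounds their total by the information already acquired.

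**Lemma 3.** *Let $S_t=N(B_t)$ be adaptive exact queries. Write $Y^t=(S_1,\dots,S_t)$, and put*

$$\mu_t=\mathbb E[S_t\mid Y^{t-1}],\qquad J_t=\mathbb E\big[(\sqrt{S_t}-\sqrt{\mu_t})^2\mid Y^{t-1}\big].$$

*Then $\sum_{t=1}^n\mathbb EJ_t\le H(Y^n)$ for every $n$.*

*Proof:* For a history $y$ of positive probability, the measure $B\mapsto\mathbb E[N(B)\mid y]$ has a density $\rho_y\le1/\Pr(y)$ on $[0,K]$. For bounded $f$, Jensen's inequality and the Poisson exponential formula [18] give

$$\exp\int f\rho_y\le\mathbb E\Big[\exp\sum_{\text{items }x}f(x)\,\Big|\,y\Big]\le\frac1{\Pr(y)}\exp\int(e^f-1).$$

Take $f=\ln(\rho_y+\delta)$ and let $\delta\downarrow0$. We obtain

$$\int\varphi(\rho_y,1)\le\ln\frac1{\Pr(y)}. \tag{6}$$

Write $\rho_t=\rho_{Y^t}$. For almost every $x$, the sequence $\rho_t(x)$ is a martingale starting at 1. The identity

$$\varphi(u,1)=\varphi(v,1)+\varphi(u,v)+(u-v)\ln v$$

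therefore yields

$$\mathbb E\int\varphi(\rho_n,1)=\sum_{t=1}^n\mathbb E\int\varphi(\rho_t,\rho_{t-1}). \tag{7}$$

Where $\rho_{t-1}=0$, we also have $\rho_t=0$, and the increment is zero.

Now $\int_{B_t}\rho_t=S_t$ and $\int_{B_t}\rho_{t-1}=\mu_t$. Since $\varphi\ge0$, the log-sum inequality on $B_t$ gives

$$\int\varphi(\rho_t,\rho_{t-1})\ge\varphi(S_t,\mu_t).$$

Combining this with (1), (6) and (7) proves the claim. ■

**Lemma 4.** *Let $\ell=\ln L\ge1$ and $\kappa=\frac12\ell+2\ln\ell+3$. Let $S$ be a nonnegative integer variable with mean $\mu\le4L$. Put $w=\Pr(S\ne1)$ and $J=\mathbb E(\sqrt S-\sqrt\mu)^2$. Then*

$$H(S)\le\kappa w+\frac{3+2J}{\ell}.$$

*Proof:* Assume $w>0$. By Cauchy–Schwarz,

$$D:=\mathbb E|S-\mu|\le\sqrt{J\,\mathbb E(\sqrt S+\sqrt\mu)^2}\le4\sqrt{LJ}.$$

Let $\beta=1+D/w$. Bound $H(S\mid S\ne1)$ by the cross-entropy against the law on $\mathbb Z$ proportional to $e^{-|s-\mu|/\beta}$. Its normalizing constant is at most $2/(1-e^{-1/\beta})\le4\beta$. Hence $H(S\mid S\ne1)\le\ln(4e\beta)$.

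The binary entropy of $w$ is at most $w\ln(e/w)$, so

$$H(S)\le w\ln(e/w)+w\ln(4e)+w\ln(1+D/w).$$

Apply $\ln z\le\ln c+z/c-1$, first with $c=\ell$ and then with $c=\ell\sqrt L$. This gives

$$w\ln(e/w)\le w\ln\ell+\frac1\ell,\qquad
w\ln(1+D/w)\le w\ln(\ell\sqrt L)+\frac{4\sqrt J}{\ell}.$$

The claim follows from $4\sqrt J\le2+2J$ and $\ln(4e)<3$. ■

One difficulty remains. A saturated test hides the exact count, so an $L$-level protocol might reveal less entropy than any counting protocol. We handle this by simulating each test with exact queries of bounded conditional mean.

**Theorem 3.** *For all sufficiently large finite $L$ and every $K>0$,*

$$T(K,L)\ge K+\frac{2\eta K\,(1-6/\ln L)}{\ln L+4\ln\ln L+8}.$$

*Proof:* Take an $L$-level protocol with finite expected cost $K+W$. Each item causes exactly one outcome 1, so $W$ is the expected number of other outcomes.

A pool that has returned 1 contains no remaining items. We may therefore delete it from all later pools. After this change, every outcome equals $\min\{N(B),L\}$, and the singleton pools are disjoint cells as in Definition 1.

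*The simulation.* To simulate a test $B$, start with $B'=B$ and repeat the following. Expectations are conditional on all exact answers so far.

- If $N(B')$ has mean at most $4L$, query $B'$ and finish this test.
- Otherwise, query a subset of $B'$ with mean exactly $4L$. Such a subset exists because the conditional mean measure has a density. If the answer is at least $L$, finish this test. If not, call the answer *short*, remove the subset from $B'$, and repeat.

When the test finishes, its outcome is the sum of these answers, saturated at $L$.

*Counting the queries.* Consider the first $n$ exact queries. If the simulation stops earlier, append empty queries, which we call inactive. All conditional means are at most $4L$, so $H_n=H(Y^n)$ is finite.

A short answer satisfies $(\sqrt{S_t}-\sqrt{\mu_t})^2\ge L$. By Lemma 3, the expected number of short answers is at most $H_n/L$.

Each active query either begins a test or follows a short answer. The expected number of active queries is thus at most

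$$K+W+H_n/L. \tag{8}$$

An active query that neither is short nor follows a short answer is the only query of its test. If its answer differs from 1, so does the outcome of that test. The expected number of active answers different from 1 is thus at most

$$W+2H_n/L. \tag{9}$$

*Bounding the entropy.* Apply Lemma 4 to each active query, conditionally on its history. The chain rule, Lemma 3, (8) and (9) give

$$H_n\le\kappa\Big(W+\frac{2H_n}L\Big)+\frac3\ell\Big(K+W+\frac{H_n}L\Big)+\frac{2H_n}\ell.$$

For large $L$, we have $2\kappa/L+3/(\ell L)\le1/\ell$ and $\ell>6$. Hence

$$(1-3/\ell)H_n\le(\kappa+1)W+3K/\ell. \tag{10}$$

Thus $H_n$ is bounded in $n$. By (8), the simulation stops almost surely, so it is a counting protocol on $[0,K]$. Its entropy is $\lim_nH_n$, which is at least $\eta K$ by (2).

Substituting this in (10) and using $\eta\ge1$ gives $(\kappa+1)W\ge\eta K(1-6/\ell)$, as required. ■

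*Proof of the lower bound in Theorem 2:* Let $L'=\lceil4K\rceil$. If $L\le L'$, then $\ln L\sim\ln\Lambda$, and Theorem 3 applies.

If $L>L'$, an $L'$-level protocol can first test $[0,K]$. On outcome 0 or 1 it stops. On any other unsaturated outcome, it can follow an $L$-level protocol exactly. On saturation, which has probability $e^{-\Omega(K)}$, it bisects each unit interval.

Lemma 1 and Cauchy–Schwarz give $T(K,L')\le T(K,L)+\mathcal O(1)$, and Theorem 3 applies at level $L'$. This proves (5). The formula for $C(L)$ follows from (5) and from the validity of Theorem 3 for every $K$. ■

## V. Comparison with Wrap-around Counters

Theorem 2 depends on the way the levels are used, and not only on their number. For a prime $p$, a *wrap-around test* reports whether a pool has zero, one, or at least two items. In the last case, it also reports the count modulo $p$. It has $p+2$ possible outcomes.

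**Theorem 4.** *Let $p$ be the largest prime with $p+2\le L+1$. As $L\to\infty$, the capacity of the model of Section II with wrap-around tests is at least $1-(\eta+o(1))/\ln L$.*

*Proof:* Use the same algorithm with $b=p^3$, and decode the sums modulo $p$. Bisection and verification are unchanged.

Since $a<p$, distinct entries in Lemma 2 remain distinct modulo $p$. A random row therefore confuses two distinct candidates with probability at most $1/2$. If they differ in $D>d$ positions, Fourier inversion on $\mathbb Z_p$ bounds this probability by

$$\frac1p+\cos^D(\pi/p)\le\frac1p+e^{-\pi^2d/(2p^2)}\le\frac2p$$

for large $p$. The proof of Lemma 2 now works with

$$m=\left\lceil\frac{h+2\xi b}{\ln(p/2)}\right\rceil,$$

which is still at least $4b/\ln^6b$.

The analysis in Section IV-B bounds the expected cost of a window by $b\lambda\big(1+(\eta+\epsilon+o(1))/\ln p\big)$. Bertrand's postulate gives $\ln p\sim\ln L$, and $\epsilon$ is arbitrary. ■

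## VI. Conclusion

For Poisson-distributed items, isolation by multilevel tests costs $(2\eta+o(1))/\ln\min\{K,L\}$ extra tests per item. The constant $\eta$ measures the information that counting must reveal, and the factor 2 reflects the limit of $\frac12\ln\min\{K,L\}$ nats per non-singleton test.

The numerical value of $\eta$ remains open, including whether $\eta>1$. Our bounds are asymptotic and give nothing new for $L=2$. The joint decoder uses exhaustive search within a window, and we have not addressed its running time.
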